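# Fitting Almost Every Target: Global Convergence of Wide Neural Networks in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether gradient flow minimizes the training loss of a wide neural network (NN) that learns features is a basic question of deep learning theory. For general data, the mean-field guarantees assume that the dynamics converges. In this work, we remove this assumption for least squares regression on a finite sample, for all label vectors outside a closed null set. First, we prove that a wide two-layer NN with Gaussian initialization converges to an interpolant exponentially fast, with constants independent of the width. This holds for the arctan and softsign activations on arbitrary distinct inputs, and for smoothed ReLU activations on inputs in convex position. Second, we prove the same at every depth once a two-layer shortcut with an arbitrarily small coefficient is added. Third, for multi-layer NNs without a shortcut, including the mean-field dynamics of neural Hilbert ladders, we show that the limiting loss lies in a finite set that depends on neither the width nor the initialization. The training involves no noise, regularization or lazy scaling.

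## 1. Introduction

Wide NNs are routinely trained to zero loss by gradient methods, although the loss is non-convex. This is well understood in the Neural Tangent Kernel (NTK) regime (Jacot et al., 2018; Du et al., 2019), where the hidden features barely move (Chizat et al., 2019). The mean-field scaling lets the features move by an amount of order one at any width, and there the explanation is incomplete.

For two-layer NNs, Chizat and Bach (2018) proved that *if* the infinite-width dynamics converges from a sufficiently spread-out initialization, then its limit is a global minimizer. The hypothesis concerns the unknown trajectory. It excludes the possibilities that the weights diverge or that the residual wanders forever. Bach and Chizat (2021) point out that convergence itself is unproved, and that the theory gives no rate.

For deeper NNs, Chen (2024) described training as the evolution of a hierarchy of reproducing kernel Hilbert spaces, called a neural Hilbert ladder (NHL), and left its long-time behavior open. The global convergence theorems for multi-layer mean-field models also assume convergence (Nguyen and Pham, 2020; Fang et al., 2021).

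We therefore ask:

- *Does gradient flow reach zero loss in the mean-field regime, under hypotheses on the model and the data alone?*
- *What can happen in the long run when the NN has more than two layers?*

We answer these questions for almost every label vector and a class of activation functions, by proving the following:

1. *Global convergence*: wide two-layer NNs converge to zero loss from any non-degenerate Gaussian initialization, with no restriction on the number of inputs relative to the dimension.
2. *Width independence*: the loss and the parameters converge exponentially, with the same constants at infinite width and at all large finite widths.
3. *Arbitrary depth*: both conclusions hold for a fully trained $L$-layer NN with an arbitrarily weak two-layer shortcut.
4. *Finitely many outcomes*: without a shortcut, the limiting loss of an $L$-layer NN lies in one finite set for all widths and initializations. If the limit is zero, the convergence is exponential.

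The proof does not begin by showing that the dynamics converges. We show only that the residual approaches one vector outside a sparse set of times. If that vector is nonzero, we find neurons that grow faster than the available energy allows, whatever the residual does at the exceptional times.

Section 2 sets up the model. Section 3 states the main theorem, which gives (1)–(3) of the list above. Section 4 proves the fourth item, and Section 5 constructs the growing neurons. Section 6 compares the results with earlier work, and Section 7 states their limitations.

## 2. Background

### 2.1 Basic Notations and Definitions

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. The inputs $x_1,\dots,x_n\in\mathbb R^d$ are fixed and distinct, and $y\in\mathbb R^n$ is the label vector. We set $\tilde x_i=(x_i,1)$ and $\ell_i(w)=w\cdot\tilde x_i$ for $w\in\mathbb R^{d+1}$. The hyperplanes $\{\ell_i=0\}$ are distinct, and we call them *walls*. For $J\subseteq[n]$, let $F_J=\{w:\ell_i(w)=0\ \forall i\in J\}$, and let $P_J$ be the orthogonal projection onto $F_J$. Unnumbered constants $c,C>0$ may change from line to line.

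### 2.2 Multi-Layer Neural Network (NN)

Let $L\ge2$. Put $E_0=\mathbb R^d$, $E_L=\mathbb R$, and $E_l=L^2(\Omega_l)$ for $l\in[L-1]$, where the probability space $\Omega_l$ indexes the neurons of the $l$th hidden layer. An *$L$-layer NN* consists of bounded operators $W^l:E_{l-1}\to E_l$ for $l\in[L]$ and biases $b^l\in E_l$ for $l\in[L-1]$. Its output on $x_i$ is $W^L\phi_i^{L-1}$, where
$$\phi^0_i=x_i,\qquad h^l_i=W^l\phi^{l-1}_i+b^l,\qquad \phi^l_i=\sigma(h^l_i).\tag{1}$$
For $r\in\mathbb R^n$, backpropagation gives
$$\delta^L_i=r_i,\qquad q^l_i=(W^{l+1})^*\delta^{l+1}_i,\qquad \delta^l_i=\sigma'(h^l_i)\,q^l_i.\tag{2}$$
The gradient of the $r$-weighted sum of the outputs is $\sum_i\delta^l_i\otimes\phi_i^{l-1}$ with respect to $W^l$, and $\sum_i\delta_i^l$ with respect to $b^l$.

Our model is the sum of an $L$-layer NN, the *trunk*, and a multiple of a separate two-layer NN, the *shortcut*:
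$$f(\theta)=f^{\rm trunk}+\alpha f^{\rm short}\in\mathbb R^n,\qquad f_i^{\rm short}=\mathbb E\big[a\,\sigma(\ell_i(w))\big].\tag{3}$$
Here $\alpha\ge0$ is fixed, $(a,w)$ is a square-integrable random vector in $\mathbb R^{d+2}$, and $\theta$ collects all parameters. The trunk may be absent. Thus (3) includes the plain $L$-layer NN ($\alpha=0$) and the plain two-layer NN (no trunk, $\alpha=1$).

Let $\|\theta\|^2$ be the sum of the squared Hilbert–Schmidt norms of all weight operators and the squared norms of all biases. Define $|\theta|_*\le\|\theta\|$ in the same way with operator norms. We write $G(\theta,r)$ for the gradient of $\langle r,f(\theta)\rangle$ with respect to $\|\cdot\|$, computed by (2). It is linear in $r$.

### 2.3 Gradient Flow (GF)

A *GF trajectory* is a path $(\theta_t)_{t\ge0}$ such that $\theta_t-\theta_0$ is $C^1$ for $\|\cdot\|$ and
$$\dot\theta_t=G(\theta_t,r_t),\qquad r_t=y-f(\theta_t).\tag{4}$$
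We call $r_t$ the *residual*. Our results apply to every trajectory, so uniqueness is not needed.

If each $\Omega_l$ is $[m]$ with the uniform measure, a middle layer acts by $u\mapsto\frac1m\sum_jW_{ij}u_j$. Up to a constant change of time, (4) is then the width-$m$ GF in the mean-field scaling. The mean-field NHL dynamics with trained biases (Chen, 2024, Appendix D.1) is the instance in which the middle layers are integral operators started at zero. The maximal update scaling (Yang and Hu, 2021) is the instance in which the initial $W_{ij}$ are independent centered Gaussians of variance $m$. In that case $|\theta_0|_*$ stays bounded as $m\to\infty$.

Suppose $\sigma'$ is bounded and Lipschitz. The chain rule holds along $C^1$ paths by dominated convergence. Together with the Cauchy–Schwarz inequality, it gives
$$\tfrac{d}{dt}\tfrac12|r_t|^2=-\|\dot\theta_t\|^2,\qquad \|\theta_t-\theta_s\|^2\le|t-s|\,|r_0|^2.\tag{5}$$
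Almost every shortcut neuron $\xi=(a,w)$ solves
$$\dot a=\alpha\sum_ir_{t,i}\,\sigma(\ell_i(w)),\qquad \dot w=\alpha\, a\sum_ir_{t,i}\,\sigma'(\ell_i(w))\,\tilde x_i.\tag{6}$$
For any bounded continuous path $r$, this vector field is locally Lipschitz with linear growth. Its flow $X_t$ is therefore a locally bi-Lipschitz homeomorphism of $\mathbb R^{d+2}$. If $\mu_0$ is the initial law of $(a,w)$, then along a GF trajectory (5) implies
$$\int|X_t(\xi)-\xi|^2\,\mu_0(d\xi)\le t\,|r_0|^2.\tag{7}$$

### 2.4 Definable Sets and Functions

By *definable* we mean globally subanalytic. This class contains the semialgebraic sets and functions, the restrictions of analytic functions to compact boxes, and arctan. We use the following facts (van den Dries and Miller, 1996).

- Definability is preserved by Boolean operations, projections, closures, compositions and derivatives.
- A definable family of nonempty sets has a definable selection.
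- A definable map on an open set is $C^1$ on a dense open subset.
- A definable set with empty interior has a Lebesgue-null closure.
- An infinite definable set contains a non-constant definable $C^1$ arc.

We also use the Puiseux theorem with parameters (Pawłucki, 1984; see also Lion and Rolin, 1997).

**Lemma 1 (Puiseux).** *Let $u$ be a definable function on $I\times(0,1)$, where $I$ is an open interval. There are a non-degenerate compact interval $I'\subset I$, a number $\varepsilon_0>0$, and integers $k$ and $q\ge1$ such that $u(s,\varepsilon)=\varepsilon^{k/q}v(s,\varepsilon^{1/q})$ on $I'\times(0,\varepsilon_0)$. Here $v$ is analytic near $I'\times[0,\varepsilon_0^{1/q}]$, and is either identically zero or nowhere zero. In particular, $|\partial_su|\le C|u|$ on $I'\times(0,\varepsilon_0)$.*

The following assumption holds throughout.

**Assumption 2.** *The activation $\sigma$ is definable and differentiable, and $\sigma'$ is bounded and Lipschitz.*

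## 3. Global Convergence

Let $\mu$ be a probability measure on $\mathbb R^{d+2}$, from which the shortcut neurons will be sampled.

**Assumption 3.** *One of the following holds.*

- **(S)** *For some $\beta,\kappa>0$, we have $|u|^{1+\beta}\sigma'(u)\to\kappa$ as $|u|\to\infty$. Moreover, $\sigma(+\infty)>\sigma(-\infty)$, and $\mu$ has full support.*
- **(R)** *The function $\sigma$ is $C^2$, with $\sigma=0$ on $(-\infty,0]$, $\sigma'>0$ on $(0,\infty)$, and $\sigma'(u)=1$ for large $u$. Each $x_i$ is an extreme point of the convex hull of the inputs. The measure $\mu$ has a density that is bounded away from zero on compact sets.*

Setting (S) includes $\arctan u$, the softsign $u/(1+|u|)$, and $u/\sqrt{1+u^2}$, and it puts no further condition on the inputs. Setting (R) includes arbitrarily accurate spline smoothings of ReLU, with inputs on a sphere. Every non-degenerate Gaussian $\mu$ is allowed in both.

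**Theorem 4.** *There is a closed Lebesgue-null set $\mathcal N\subset\mathbb R^n$, depending only on $\sigma$, $L$ and the inputs, with the following property. Suppose Assumption 3 holds, and fix $y\notin\mathcal N$, $\alpha>0$ and $B>0$. Then there are $C,\lambda>0$ and a neighborhood $\mathcal U$ of $\mu$ in the weak topology such that every GF trajectory with $|\theta_0|_*\le B$ and $\mu_0\in\mathcal U$ has a limit $\theta_\infty$, and*
$$|y-f(\theta_t)|+\|\theta_t-\theta_\infty\|\le Ce^{-\lambda t},\qquad\forall t\ge0.\tag{8}$$
*The constants and the neighborhood do not depend on the probability spaces that index the neurons.*

The proof is in Appendix A and combines the results of Sections 4 and 5. The condition $y\notin\mathcal N$ holds almost surely for any target function observed with noise that has a density, however small the noise is.

### 3.1 Example 1: Two-Layer NN

**Corollary 5.** *Suppose $\sigma$ and the inputs satisfy (S) or (R), and let $y\notin\mathcal N$. Train $\frac1m\sum_{j=1}^ma_j\sigma(z_j\cdot x+b_j)$ by (4), with the $(a_j,z_j,b_j)$ initially i.i.d. from a non-degenerate Gaussian. Then there are $C,\lambda>0$, independent of $m$, such that (8) holds with probability tending to one as $m\to\infty$. It also holds for the infinite-width dynamics.*

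Indeed, the empirical measure converges weakly to $\mu$ and its second moment converges, so the hypotheses of Theorem 4 hold with probability tending to one. At infinite width, (8) gives exponential convergence of the neuron distribution to a global minimizer in the 2-Wasserstein distance. The variance of the initialization may be arbitrarily small.

### 3.2 Example 2: Multi-Layer NN

The same argument applies when a trunk is present. The trunk may be initialized i.i.d. with finite variance in the mean-field scaling, or with Gaussian weights in the maximal update scaling. All of its layers are trained, and $\alpha>0$ may be arbitrarily small.

In the mean-field scaling, (8) bounds the normalized Frobenius norms of the layers uniformly in time and width. These are the norms that control the NHL complexity (Chen, 2024, Section 4).

**Remark 6.** Theorem 4 is false for $\alpha=0$. If $L\ge4$ and $\sigma(0)=0$, then (1) and (2) show that the gradients with respect to $W^{L-1}$, $W^{L-2}$ and $b^{L-2}$ vanish whenever these three parameters vanish. They can thus remain zero forever, and the output is then constant in $x$. The mean-field NHL dynamics with zero initial biases starts in such a state.

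## 4. Long-Time Behavior at Any Depth

This section uses only Assumption 2 and allows $\alpha=0$. It therefore covers the plain $L$-layer NN and the mean-field NHL dynamics.

**Definition 7.** A bounded continuous path $r:[0,\infty)\to\mathbb R^n$ *settles at* $\rho$ if, for every $\eta>0$,
$$\int_0^\infty\mathbf 1\{|r_t-\rho|>\eta\}\,\frac{dt}{1+t}<\infty.$$

A set of finite measure for $dt/(1+t)$ has asymptotic density zero. Settling therefore implies
$$\int_0^T|r_t-\rho|\,dt=o(T).\tag{9}$$

**Theorem 8.** *There is a closed null set $\mathcal N\subset\mathbb R^n$, depending only on $\sigma$, $L$ and the inputs, with the following property. For each $y\notin\mathcal N$ there are a finite set $Z_y\subset\mathbb R^n$ and constants $\epsilon,c_0>0$ such that every GF trajectory, at any width and for any $\alpha\ge0$, satisfies:*

*(a) The residual settles at some $\rho\in Z_y$. In particular, $|r_t|\to|\rho|$.*

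*(b) Suppose $|r_T|\le\epsilon$ and $|\theta_T|_*\le M$ for some $M>0$. Put $\lambda=c_0^2M^{-2}e^{-2\epsilon/c_0}$. Then for $t\ge T$,*
$$|r_t|\le\epsilon\, e^{-\lambda(t-T)},\qquad\int_t^\infty\|\dot\theta_s\|\,ds\le\lambda^{-1/2}|r_t|.$$

The proof, given in Appendix B, has two ingredients.

### 4.1 Reduction to a Fixed Width

Let $N=(4n+1)^2$. Consider the sum of an $L$-layer NN and a two-layer NN, both of width $N$ and written with ordinary matrices and no scaling factors. Let $\Phi(\vartheta)\in\mathbb R^n$ be its output vector, where $\vartheta$ lists the matrix entries and the biases. The map $\Phi$ is definable and $C^1$. Define
$$\Delta(\vartheta,r)=\sum_k\big|\vartheta_k\,\partial_{\vartheta_k}\langle r,\Phi(\vartheta)\rangle\big|.$$
This measure of stationarity is unchanged when individual coordinates are rescaled, which lets us compare different widths.

**Lemma 9.** *For every $\theta$ and $r$ there is a $\vartheta$ with $\Phi(\vartheta)=f(\theta)$ and $\Delta(\vartheta,r)\le\sqrt N\,|\theta|_*\|G(\theta,r)\|$.*

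Let $\chi(f,r)$ be the distance from $(f,r,0)$ to the set of all triples $(\Phi(\vartheta),r',\Delta(\vartheta,r'))$. The function $\chi$ is continuous and definable, and Lemma 9 gives
$$\chi(f(\theta),r)\le\sqrt N\,|\theta|_*\|G(\theta,r)\|.\tag{10}$$
By (5), $|\theta_t|_*^2\le2(|\theta_0|_*^2+|r_0|^2)(1+t)$ and $\int_0^\infty\|\dot\theta_t\|^2dt\le|r_0|^2/2$. Every GF trajectory therefore satisfies
$$\int_0^\infty\frac{\chi(y-r_t,r_t)^2}{1+t}\,dt\le N\big(|\theta_0|_*^2+|r_0|^2\big)|r_0|^2.\tag{11}$$

### 4.2 Stationary Residuals for Generic Labels

The set $\Lambda=\{\chi=0\}$ contains the output–residual pairs of all stationary points at all widths. It also accounts for stationarity that is reached only as the weights diverge. Define $Z_y=\{r:(y-r,r)\in\Lambda\}$.

**Lemma 10.** *If $s\mapsto(f(s),r(s))$ is a definable $C^1$ curve in $\Lambda$, then $\langle r(s),f'(s)\rangle=0$.*

**Lemma 11.** *There is a closed null set $\mathcal N$ such that, for $y\notin\mathcal N$:*

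*(a) $(y,r)\notin\Lambda$ for every $r\ne0$;*

*(b) $Z_y$ is finite, and its elements have pairwise different norms.*

Since the loss is monotone, part (b) singles out one candidate for the limiting residual.

**Lemma 12.** *Let $y\notin\mathcal N$, and let $r$ be any continuous path such that $|r_t|$ is non-increasing and the integral in (11) is finite. Then $r$ settles at a point $\rho\in Z_y$ with $|\rho|=\lim_t|r_t|$.*

## 5. Escape from a Nonzero Residual

We now show that a residual settling at a nonzero vector is incompatible with (7).

**Proposition 13.** *Suppose Assumption 3 holds and $\alpha>0$. Let $r$ be any path that settles at some $\rho\ne0$, and let $X_t$ be the flow of (6). Then*
$$\limsup_{t\to\infty}\frac1t\int|X_t(\xi)-\xi|^2\,\mu(d\xi)=\infty.$$

The proof is in Appendix C. If $r_t$ converged, one could follow Chizat and Bach (2018) and trap neurons in a superlevel set of $w\mapsto\sum_i\rho_i\sigma(\ell_i(w))$. Here the exceptional times may recur forever. Since $\dot w$ is proportional to the growing weight $a$, even a short exceptional period can eject a neuron from such a set.

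### 5.1 Sigmoidal Activations

In setting (S), we use a region at infinity in which neurons respond only to time averages of the residual. Let $S=\{i:\rho_i\ne0\}$. For nonempty $J\subseteq S$, define
$$Q_J(w)=\sum_{i\in J}\rho_i\operatorname{sgn}\ell_i(w)$$
off the walls indexed by $J$, and let $Q_J^*$ be its maximum. The function $Q_J$ is odd, and it is non-constant because the walls are distinct. Hence $Q_J^*>0$.

The walls indexed by $S$ cut $\mathbb R^{d+1}$ into open cones. Let $K$ be one on which $Q_S=Q_S^*$. For large $w\in K$, the force $\sum_i\rho_i\sigma'(\ell_i(w))\tilde x_i$ is approximately $-\nabla\psi(w)$, where
$$\psi(w)=\frac\kappa\beta\sum_{i\in S}\rho_i\operatorname{sgn}(\ell_i(w))\,|\ell_i(w)|^{-\beta}.\tag{12}$$
The terms of (12) can have either sign, but the optimality of $K$ makes $\psi$ a barrier.

**Lemma 14.** *The function $\psi$ is positive on $K$ and tends to $+\infty$ at every point of $\partial K$.*

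Walls with $\rho_i=0$ may pass through $K$. Near them, a tiny residual can dominate all other forces. The next lemma shows that such forces cannot carry a neuron far, however strong they are.

**Lemma 15.** *There is a constant $C$, depending only on the inputs, with the following property. Let $\varepsilon>0$, and let $v:[s_0,s_1]\to\mathbb R^{d+1}$ be absolutely continuous with $v'=b+z$, where*
$$z(s)\in\operatorname{span}\{\tilde x_i:|\ell_i(v(s))|<\varepsilon\}\quad\text{for a.e. }s.$$
*Then $\sup_s|v(s)-v(s_0)|\le C\big(\varepsilon+\int_{s_0}^{s_1}|b|\big)$.*

These walls can hold a neuron, but they pass through the origin and so do not obstruct radial motion. We obtain an open set of neurons for which $|a_t|$ grows linearly in $t$.

### 5.2 Smoothed ReLU Activations

In setting (R), some neurons are barely active on one input and inactive on all others. They take a long time to grow, so a mass polynomial in $1/T$ is still available at time $T$. An interval of length $O(\log T)$ with few exceptional times amplifies this mass enough to violate (7). Definition 7 is just strong enough to supply such intervals.

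## 6. Related Works

**Mean-field theory of shallow NNs.** The distributional description of training was developed by Mei et al. (2018), Rotskoff and Vanden-Eijnden (2018) and Chizat and Bach (2018), among others. The conditional optimality theorem of Chizat and Bach was extended by Wojtowytsch (2020) and Petit et al. (2026). From Chizat and Bach we take the idea of an escaping open set bounded by a regular level. Chizat et al. (2026) obtain local convergence rates. Chen et al. (2022) prove linear convergence with feature learning when the inputs, or fixed embeddings of them, are linearly independent. For the exact ReLU, Boursier and Flammarion (2025) show that arbitrarily wide NNs can fail to interpolate on an open set of data.

**Multi-layer NNs.** Nguyen and Pham (2020), Fang et al. (2021) and Chen et al. (2025) prove optimality in deep feature-learning limits under convergence hypotheses. Theorem 4 needs no such hypothesis, but it uses a shortcut. Theorem 8 needs neither.

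**Training with noise.** Langevin noise leads to global guarantees for a modified dynamics (Mei et al., 2018; Nitanda et al., 2022; Tsipory et al., 2026). Our dynamics is deterministic after initialization and is unregularized.

**Tame geometry.** Critical values at infinity were studied by Rabier (1997), Kurdyka et al. (2000) and D'Acunto (2000), whose methods underlie Lemma 11(a) and Theorem 8(b). Kranz et al. (2025) use this theory to show that a *fixed finite* architecture has finitely many limiting losses, for a larger class of activations than ours. Theorem 8 is uniform over all widths and identifies the residual vector. Lemma 10 is an instance of the classical isotropy of limits of conormal vectors (Kashiwara and Schapira, 1990). Lemma 11(b) is related to the generic finiteness results of Drusvyatskiy et al. (2016).

**Other tools.** Jacot et al. (2022) use Carathéodory's theorem to bound the width of optimal homogeneous deep NNs. Lemma 9 applies a similar reduction to the backward pass as well, without homogeneity. Lemma 15 resembles the boundedness of products of affine projections (Meshulam, 1996).

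## 7. Conclusions

We have proved that wide two-layer NNs in the mean-field regime fit almost every label vector from Gaussian initialization, at a width-independent exponential rate and with no assumption on the trajectory. The result extends to every depth with a weak shortcut. Without the shortcut, only finitely many limiting losses are possible.

The results have several limitations. They concern GF for the squared loss on a finite sample, and they say nothing about a particular $y\in\mathcal N$. The constants and the required width come from compactness and are not explicit. Activations with exponential tails, such as tanh, and the exact ReLU are not covered. Finally, we do not prove global convergence for plain deep NNs, where Remark 6 shows that some condition on the initialization is necessary.

## Appendix A. Supplementary Materials for Section 3

### A.1 Proof of Theorem 4

Take $\mathcal N$ from Lemma 11 and $\epsilon$ from Theorem 8. Since $\sigma$ is Lipschitz, $f$ is bounded and Lipschitz on each ball of $|\cdot|_*$, with constants independent of the probability spaces. In particular, $|\theta_0|_*\le B$ implies $|r_0|\le Y$ for a fixed $Y$.

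We claim that there are $T$ and $\mathcal U$ such that $|r_T|\le\epsilon$ whenever $|\theta_0|_*\le B$ and $\mu_0\in\mathcal U$. Given the claim, (8) follows from (5) on $[0,T]$ and from Theorem 8(b) with $M=B+Y\sqrt T$.

Suppose the claim fails. The weak topology is metrizable, so there are trajectories $\theta^k$ with $|\theta_0^k|_*\le B$, $\mu^k_0\to\mu$, and $|r^k_t|>\epsilon$ for $t\le k$. By (5), the paths $r^k$ are uniformly bounded and equicontinuous on bounded intervals. A subsequence converges locally uniformly to a path $r$ whose norm is non-increasing and at least $\epsilon$. By (11) and Fatou's lemma, Lemma 12 applies to $r$. Thus $r$ settles at some $\rho\ne0$.

Let $X_t^k$ and $X_t$ be the flows of (6) driven by $r^k$ and $r$. For fixed $t$, continuous dependence gives $X_t^k\to X_t$ locally uniformly. For any continuous, compactly supported $\zeta:\mathbb R^{d+2}\to[0,1]$, (7) then gives
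$$\int\zeta(\xi)\,|X_t(\xi)-\xi|^2\,d\mu=\lim_k\int\zeta(\xi)\,|X^k_t(\xi)-\xi|^2\,d\mu_0^k\le tY^2.$$
Letting $\zeta\uparrow1$ contradicts Proposition 13. ∎

## Appendix B. Supplementary Materials for Section 4

### B.1 Proof of Lemma 9

We use the Richter–Tchakaloff theorem (Bayer and Teichmann, 2006): the integral of an integrable $\mathbb R^N$-valued function against a probability measure is a positive linear combination of at most $N$ of its values.

Treat the trunk and the shortcut separately. In hidden layer $l$, consider the $4n+1$ functions $b^l,h_i^l,\phi_i^l,q_i^l,\delta_i^l$. Choose representatives for which $\phi_i^l=\sigma(h_i^l)$ and $\delta_i^l=\sigma'(h_i^l)q_i^l$ hold everywhere. Applying the theorem to their pairwise products gives at most $N$ neurons $\omega_j$ and weights $p_j>0$ that reproduce their Gram matrix.

Let $E'_l=L^2(\sum_jp_j\delta_{\omega_j})$. Sending each of the $4n+1$ functions to its values at the $\omega_j$ defines a linear isometry from their span $V_l$ into $E_l'$. Extend it by zero on $V_l^\perp$, and call the result $U_l$. Then $U_l^*U_l$ is the projection onto $V_l$. Let $U_l$ be the identity on the input and output spaces, and define a new NN $\hat\theta$ by
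$$\hat W^l=U_lW^lU_{l-1}^*,\qquad \hat b^l=U_lb^l.$$
We have
$$\hat W^lU_{l-1}\phi_i^{l-1}+\hat b^l=U_lh_i^l,\qquad\sigma(U_lh_i^l)=U_l\phi_i^l,$$
$$(\hat W^{l+1})^*U_{l+1}\delta_i^{l+1}=U_lq_i^l,\qquad\sigma'(U_lh_i^l)\,U_lq_i^l=U_l\delta_i^l.$$
By induction, the forward and backward passes of $\hat\theta$ are the images under $U_l$ of those of $\theta$. Hence $f(\hat\theta)=f(\theta)$ and $\|G(\hat\theta,r)\|=\|G(\theta,r)\|$. Each $\hat W^l$ has rank at most $N$, and its operator norm is at most that of $W^l$. So $\|\hat\theta\|\le\sqrt N|\theta|_*$.

Write $\hat\theta$ in the orthonormal coordinates given by the bases $p_j^{-1/2}\mathbf 1_{\omega_j}$. By the Cauchy–Schwarz inequality,
$$\sum_k\big|\hat\theta_k\,\partial_{\hat\theta_k}\langle r,f(\hat\theta)\rangle\big|\le\sqrt N\,|\theta|_*\|G(\theta,r)\|.$$
With the $p_j$ held fixed, each ordinary matrix entry or bias is a positive multiple of one coordinate $\hat\theta_k$. This remains true after a factor $\alpha>0$ is absorbed into the shortcut's output weights. Such rescalings do not change the left-hand side.

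Finally, pad every layer to width $N$ with zero parameters. Use zero parameters also for an absent trunk, and for the shortcut when $\alpha=0$. These parameters affect neither the output nor $\Delta$. ∎

### B.2 Proof of Lemma 10

By continuity, it suffices to find a point with $\langle r,f'\rangle=0$ in every open subinterval $I$ of the domain. By the definition of $\Lambda$ and definable selection, there are definable maps $\vartheta$ and $\tilde r$ on $I\times(0,1)$ such that, at each $(s,\varepsilon)$,
$$|\Phi(\vartheta)-f(s)|<\varepsilon,\qquad|\tilde r-r(s)|<\varepsilon,\qquad\Delta(\vartheta,\tilde r)<\varepsilon.$$
Apply Lemma 1 successively to the coordinates of $\vartheta$ and of $\Phi(\vartheta)-f$. For $s$ in a smaller interval and small $\varepsilon$, we obtain
$$|\partial_s\vartheta_k|\le C|\vartheta_k|,\qquad|\partial_s\Phi(\vartheta)-f'(s)|\le C\varepsilon.$$
By the chain rule, $|\langle\tilde r,\partial_s\Phi(\vartheta)\rangle|\le C\Delta(\vartheta,\tilde r)\le C\varepsilon$. Letting $\varepsilon\to0$ gives $\langle r(s),f'(s)\rangle=0$. ∎

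### B.3 Proof of Lemma 11

Let $\mathcal N_1$ be the definable set of $y$ for which (a) fails. Suppose it has nonempty interior. Then on some ball there is a definable $C^1$ map $r(y)\ne0$ with $(y,r(y))\in\Lambda$. Lemma 10, applied along line segments, gives $\langle r(y),v\rangle=0$ for all $v$. This is a contradiction.

Let $\mathcal N_2$ be the definable set of $y$ for which $Z_y$ has two different elements of equal norm. Suppose it has nonempty interior. Then on some ball there are definable $C^1$ selections $r_1(y)\ne r_2(y)$ of $Z_y$ with $|r_1|=|r_2|$. Apply Lemma 10 to $(y-r_j(y),r_j(y))$ along line segments. This gives $\langle r_j,v-Dr_j\,v\rangle=0$ for all $v$, that is,
$$r_j(y)=\nabla_y\tfrac12|r_j(y)|^2.$$
The right-hand side is the same for $j=1,2$. So $r_1=r_2$, again a contradiction.

Thus the closure $\mathcal N$ of $\mathcal N_1\cup\mathcal N_2$ is null. If $Z_y$ is infinite, it contains a non-constant definable $C^1$ arc. Along this arc $\langle r,r'\rangle=0$ by Lemma 10, so $y\in\mathcal N_2$. ∎

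### B.4 Proof of Lemma 12

Let $\varrho=\lim_t|r_t|$ and $H(r)=\chi(y-r,r)+\big||r|-\varrho\big|$. Since the integral in (11) is finite, $\liminf_tH(r_t)=0$. By compactness $H$ has a zero $\rho$, which is unique by Lemma 11(b).

Fix $\eta>0$. On the compact set $\{|r|\le|r_0|,\ |r-\rho|\ge\eta\}$, we have $H\ge2c$ for some $c>0$. For large $t$, the inequality $|r_t-\rho|>\eta$ therefore implies $\chi(y-r_t,r_t)\ge c$. Such times have finite measure for $dt/(1+t)$. ∎

### B.5 Proof of Theorem 8

Part (a) follows from (11) and Lemmas 11 and 12.

By Lemma 11(a) and compactness, there are $\epsilon,c_0>0$ such that $\chi(f,u)\ge c_0\sqrt N$ whenever $|f-y|\le\epsilon$ and $|u|=1$. By (10) and the linearity of $G$ in $r$,
$$|\theta_t|_*\,\|\dot\theta_t\|\ge c_0|r_t|\qquad\text{for }t\ge T.$$
If the residual vanishes at some time, the trajectory is constant afterwards. So it suffices to consider times with $r_t\ne0$. Put $R(t)=M+\int_T^t\|\dot\theta_s\|\,ds\ge|\theta_t|_*$. By (5),
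$$-\tfrac d{dt}|r_t|=\frac{\|\dot\theta_t\|^2}{|r_t|}\ge c_0\frac{\dot R}{R}.$$
Integrating gives $R(t)\le Me^{\epsilon/c_0}$, and hence $\|\dot\theta_t\|\ge\sqrt\lambda\,|r_t|$. Thus $-\frac d{dt}|r_t|$ is at least $\lambda|r_t|$ and at least $\sqrt\lambda\,\|\dot\theta_t\|$. Integrating these two bounds proves (b). ∎

## Appendix C. Supplementary Materials for Section 5

Replacing $r$ by $\alpha r$, we assume $\alpha=1$. Equation (6) is invariant under $(r,a)\mapsto(-r,-a)$, so we may also change the sign of $\rho$.

### C.1 Proof of Lemma 14

Let $e=(0,\dots,0,1)$, so that $\ell_i(w+ue)=\ell_i(w)+u$. Let $\psi_J$ be the part of the sum (12) indexed by $J$. Termwise integration gives, for $w\in K$,
$$\psi_J(w)=\frac\kappa2\int_{\mathbb R}\big(Q_J(w)-Q_J(w+ue)\big)|u|^{-1-\beta}\,du.$$
Suppose $Q_J(w)=Q_J^*$, so that the integrand is non-negative. For $u>\max_{i\in J}|\ell_i(w)|$, we have $Q_J(w+ue)+Q_J(w-ue)=0$. Keeping only these values of $\pm u$ yields
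$$\psi_J(w)\ge\frac\kappa\beta\,Q_J^*\Big(\max_{i\in J}|\ell_i(w)|\Big)^{-\beta}.\tag{13}$$
Taking $J=S$ proves positivity.

Now let $\bar w\in\partial K$ and $J=\{i\in S:\ell_i(\bar w)=0\}$, which is nonempty. Near $\bar w$, the function $Q_S-Q_J$ is constant. Moreover, $Q_J$ takes all of its values there, because $Q_J(\bar w+\varepsilon v)=Q_J(v)$. Since $K$ maximizes $Q_S$, it must also maximize $Q_J$. By (13), $\psi_J(w)\to\infty$ as $w\to\bar w$ in $K$, while $\psi-\psi_J$ stays bounded. ∎

### C.2 Proof of Lemma 15

We prove the statement with the span restricted to indices $i\in I$, by induction on the size of $I\subseteq[n]$. The case $I=\emptyset$ is immediate. Let $C'$ be a constant valid for all proper subsets of $I$. Put $\varrho=\varepsilon+\int_{s_0}^{s_1}|b|$ and $H=2+C'\max_i|\tilde x_i|$.

Let $s_*$ be the first time at which $|\ell_j(v)|\ge H\varrho$ for some $j\in I$. Set $s_*=s_1$ if there is no such time.

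Before $s_*$, we have $|\ell_i(v)|\le H\varrho$ for all $i\in I$. The component of $v$ in $\operatorname{span}\{\tilde x_i:i\in I\}$ therefore has norm at most $C\varrho$. The orthogonal component moves by at most $\int|b|$. So the displacement up to $s_*$ is at most $C\varrho$.

After $s_*$, the induction hypothesis for $I\setminus\{j\}$ applies as long as $|\ell_j(v)|\ge\varepsilon$. It gives $|v(s)-v(s_*)|\le C'\varrho$, and hence $|\ell_j(v(s))|\ge2\varrho>\varepsilon$. By continuity, it applies until $s_1$. ∎

### C.3 Proof of Proposition 13 in Setting (S)

Write $\sigma(\pm\infty)=\sigma_0\pm\sigma_1$ with $\sigma_1>0$. Choose the sign of $\rho$ so that $\sigma_0\sum_i\rho_i\ge0$, and define $K$ and $\psi$ as in Section 5.1.

The function $\Psi(w)=|w|^\beta\psi(w)$ is homogeneous of degree zero. By Lemma 14, its sublevel sets in $K\cap\{|w|=1\}$ are compact, and $A_0=\min_K\Psi$ is positive. By Sard's theorem, we can fix $A>A_0$ that is a regular value of $\Psi|_{K\cap F_J}$ for every $J\subseteq[n]$. Put $p=2+\beta$, fix $q>1$ with $q^p<1+\beta pA_0$, and define the compact set
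$$K'=\{v\in K:\ \tfrac12\le|v|^p\le2+\beta pA,\ \ \Psi(v)\le A+1\}.$$

**Lemma 16.** *There are $R_*,\eta>0$ with the following property. Let $R\ge R_*$, and let $u:[0,1]\to\mathbb R^n$ satisfy $\int_0^1|u-\rho|\le\eta$. Suppose that*
$$v'=R^{1+\beta}\sum_iu_i\,\sigma'(R\,\ell_i(v))\,\tilde x_i,\tag{14}$$
*with $v(0)\in K$, $|v(0)|=1$ and $\Psi(v(0))\le A$. Then $v([0,1])\subset K'$, $|v(1)|\ge q$ and $\Psi(v(1))\le A$.*

This lemma is proved in Appendix C.3.1. We apply it on successively larger scales.

As $R\to\infty$, the sum $\sum_i\rho_i\sigma(\ell_i(Rv))$ converges, uniformly in $v\in K'$, to $\sigma_0\sum_i\rho_i+\sigma_1Q_S^*>0$. After increasing $R_*$, there is thus a $\gamma>0$ such that
$$\sum_i\rho_i\sigma(\ell_i(w))\ge2\gamma\qquad\text{on }\ \mathcal K=\bigcup_{R\ge R_*}RK'.\tag{15}$$
Let $\mathcal E(t)=\int_0^t|r_s-\rho|\,ds$, and set
$$C_1=\sqrt n\sup|\sigma|,\qquad C_2=3\gamma+C_1\sup_t|r_t|,\qquad C_3=1+\frac{2}{\gamma(1-q^{-p})}.$$
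By (9), we can fix $T\ge1$ such that $C_1\mathcal E(t)\le\gamma t$ and $C_2C_3\mathcal E(t)\le\eta t$ for all $t\ge T$. Consider the nonempty open set
$$O=\{(a,w):\ 2\gamma T<a<3\gamma T,\ \ w\in K,\ \ \Psi(w)<A,\ \ |w|>R_*,\ \ |w|^p>T^2\}.$$
We claim that a neuron lying in $O$ at time $T$ satisfies $a_t>\gamma t$ for all $t\ge T$.

Suppose not, and let $t^*$ be the first time with $a_{t^*}=\gamma t^*$. On $[T,t^*]$ we have $\gamma t\le a_t\le C_2t$. Starting from $t_0=T$, set $R_k=|w_{t_k}|$, and let $t_{k+1}$ be the time at which $\int_{t_k}^ta_s\,ds$ reaches $R_k^p$. Stop the construction at $t^*$.

We show by induction on $k$ that Lemma 16 applies on the $k$th interval. In the time variable $R_k^{-p}\int_{t_k}^ta_s\,ds$, the curve $v=w/R_k$ solves (14) with $R=R_k$ and $u=r$. The definition of $O$ and the preceding steps give the required initial condition, and also $R_{j+1}\ge qR_j$ for $j<k$. For $t$ in the $k$th interval,
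$$\frac\gamma2(t^2-T^2)\le\int_T^ta_s\,ds\le\sum_{j\le k}R_j^p\le\frac{R_k^p}{1-q^{-p}}.$$
Since $T^2\le R_k^p$, it follows that $t^2\le C_3R_k^p$. Therefore
$$R_k^{-p}\int_{t_k}^ta_s\,|r_s-\rho|\,ds\le C_2C_3\,\frac{\mathcal E(t)}t\le\eta,$$
which is the remaining hypothesis of Lemma 16. On a final incomplete interval, we extend $u$ by the constant $\rho$.

The lemma gives $w_t\in\mathcal K$ on $[T,t^*]$. By (6) and (15),
$$a_{t^*}\ge a_T+2\gamma(t^*-T)-C_1\mathcal E(t^*)>\gamma t^*.$$
This contradiction proves the claim.

The set $X_T^{-1}(O)$ is open and nonempty, so it contains a ball of positive $\mu$-measure. The claim then gives $\int|X_t(\xi)-\xi|^2\,d\mu\ge ct^2$ for large $t$. ∎

#### C.3.1 Proof of Lemma 16

Suppose the conclusion fails along a sequence of solutions $v_k$, with $R_k\to\infty$ and $\int_0^1|u^k-\rho|\le\eta_k\to0$. Let $\tau_k$ be the first time at which $v_k$ meets $\partial K'$, or $1$ if it never does. Keep $v_k$ constant after $\tau_k$. Choose $\varepsilon_k\to0$ with $\varepsilon_k^{-1-\beta}\eta_k\to0$.

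On $K'$, the numbers $|\ell_i(v)|$ with $i\in S$ are bounded away from zero. By (S), the terms of (14) with $i\in S$ therefore sum to $-\nabla\psi(v_k)$, up to an error tending to zero in $L^1$.

Assumption (S) also gives $|\sigma'(h)|\le C|h|^{-1-\beta}$. So a term with $i\notin S$ has norm at most $C\varepsilon_k^{-1-\beta}|u^k_i|$ whenever $|\ell_i(v_k)|\ge\varepsilon_k$. Since $\rho_i=0$, this bound tends to zero in $L^1$. Thus, on $[0,\tau_k]$,
$$v_k'=-\nabla\psi(v_k)+e_k+z_k,\qquad\int|e_k|\to0,\qquad z_k\in\operatorname{span}\{\tilde x_i:|\ell_i(v_k)|<\varepsilon_k\}.\tag{16}$$
Lemma 15 gives $|v_k(s)-v_k(s')|\le C|s-s'|+o(1)$, uniformly in $s$ and $s'$. By the Arzelà–Ascoli theorem, along a subsequence $v_k$ converges uniformly to a Lipschitz curve $v$, and $\tau_k\to\tau$.

For $s\in(0,\tau)$, let $J=J(s)=\{i:\ell_i(v(s))=0\}$. On a neighborhood of $s$, we have $P_Jz_k=0$ for large $k$. Passing to the limit in the integrated form of (16) gives $(P_Jv)'=-P_J\nabla\psi(v)$ there. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $v'(s)\in F_{J(s)}$ for a.e. $s$. Hence
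$$v'(s)=-P_{J(s)}\nabla\psi(v(s))\quad\text{for a.e. }s\in(0,\tau).$$
We have $v(s)\in F_{J(s)}$, and Euler's identity gives $v\cdot\nabla\psi=-\beta\psi$ and $v\cdot\nabla\Psi=0$. It follows that
$$(|v|^p)'=\beta p\,\Psi(v),\qquad\Psi(v)'=-|v|^{-\beta}\,\big|P_{J(s)}\nabla\Psi(v)\big|^2.\tag{17}$$
Consequently $\Psi(v)\le A$ and $1\le|v|^p\le1+\beta pA$, so $v$ stays in the interior of $K'$. For large $k$, the curve $v_k$ therefore never meets $\partial K'$, and $\tau=1$.

By (17), $|v(1)|^p\ge1+\beta pA_0>q^p$. Also $\Psi(v(1))<A$. Otherwise $\Psi(v)$ would equal $A$ throughout, and (17) would make $A$ a critical value of some $\Psi|_{K\cap F_J}$. These strict inequalities pass to $v_k$ for large $k$, which is a contradiction. ∎

### C.4 Proof of Proposition 13 in Setting (R)

After relabeling the inputs and changing the sign of $\rho$ if necessary, assume $\rho_1>0$.

**Step 1: Exponential growth.** For $\xi=(a,w)$, define
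$$V(\xi)=a\sum_i\rho_i\sigma(\ell_i(w)),\qquad\bar V=\frac V{|\xi|^2},\qquad D=\frac{\nabla V-2\bar V\xi}{|\xi|}.$$
Both $\bar V$ and $D$ are bounded. Since $\sigma(u)-u\sigma'(u)$ is bounded, $\xi\cdot\nabla V=2V+O(|\xi|)$. Equation (6) reads $\dot\xi=\nabla V+O(|r_t-\rho|\,|\xi|)$. With $e_t=|r_t-\rho|+1/|\xi_t|$, differentiation gives
$$\tfrac d{dt}\bar V\ge|D|^2-Ce_t,\qquad\tfrac d{dt}\log|\xi|\ge2\bar V-Ce_t.\tag{18}$$

Suppose that $|\xi_k|\to\infty$, $\xi_k/|\xi_k|\to(a,w)$, $D(\xi_k)\to0$ and $\bar V(\xi_k)\to\nu>0$. Put $J=\{i:\ell_i(w)=0\}$ and $z=P_J\sum_{i:\ell_i(w)>0}\rho_i\tilde x_i$. Passing to the limit in the first component of $D$, and in the projection of its second component onto $F_J$, gives
$$w\cdot z=2\nu a,\qquad az=2\nu w.$$
Since $(a,w)\ne0$, these equations force $a\ne0$ and $2\nu=|z|$. There are only finitely many possible $z$. Hence, for all but finitely many $\nu>0$, there is a $\delta\in(0,\nu/4)$ such that
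$$|D(\xi)|\ge\delta\quad\text{whenever }|\xi|\ge1/\delta\text{ and }|\bar V(\xi)-\nu|\le\delta.$$

Fix such a pair $(\nu,\delta)$ and a small $\eta\in(0,\delta)$. Call a time *bad* if $|r_t-\rho|>\eta$. Call an interval *good* if its bad times have measure at most $\eta$. We claim that if $[t,t+\tau]$ is good, $\bar V(\xi_t)\ge\nu$ and $|\xi_t|\ge2/\eta$, then
$$|\xi_{t+s}|>\tfrac12|\xi_t|\,e^{\nu s}\qquad\text{for }0\le s\le\tau.\tag{19}$$
Indeed, consider the times up to the first at which $\bar V=\nu-\delta$ or $|\xi|=1/\eta$. The integral of $e$ over any subinterval of length $s$ is then at most $2\eta s+C\eta$. For small $\eta$, the second inequality in (18) gives (19), so $|\xi|>1/\eta$. The first inequality shows that $\bar V$ decreases by at most $C\eta<\delta$ over any interval on which $\bar V\in[\nu-\delta,\nu]$. So neither threshold is reached, and the claim follows.

**Step 2: A supply of neurons.** Write $w=h\,\tilde x_1/|\tilde x_1|^2+w^\perp$, where $h=\ell_1(w)$ and $w^\perp\perp\tilde x_1$. Since $x_1$ is extreme, some affine function vanishes at $x_1$ and is negative at all other inputs. Hence there is an open ball $O$ in $\tilde x_1^\perp$ such that, for every $H>0$,
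$$\ell_i(w)<0\quad\text{for all }i\ne1,\quad\text{whenever }0\le h\le H\text{ and }w^\perp\in HO.$$
In this region $w^\perp$ is constant. The pair $(a,h)$ follows the autonomous system
$$a'=\sigma(h),\qquad h'=|\tilde x_1|^2a\,\sigma'(h),\tag{20}$$
evaluated at the possibly non-monotone time $\Sigma(t)=\int_0^tr_{s,1}\,ds$.

Let $\mathcal B=\{2H\le a\le3H,\ H/2\le h\le H,\ w^\perp\in HO\}$. For all large $H$, the function $\bar V$ is bounded below on $\mathcal B$ by a positive constant independent of $H$. Choose $\nu$ in Step 1 below this constant, then choose $\delta$ and $\eta$, and finally fix a large $H\ge1/\eta$.

By Lemma 1 and $\sigma''(0)=0$, we have $\sigma'(h)\sim\kappa h^{1+\beta}$ as $h\downarrow0$, for some $\kappa,\beta>0$. In particular $\sigma(h)/\sigma'(h)\le h+C$ for $h>0$, so we may assume $\int_0^H\sigma/\sigma'\le H^2$.

System (20) conserves $|\tilde x_1|^2a^2/2-\int_0^h\sigma/\sigma'$, and $|\tilde x_1|\ge1$. Backward orbits from $\mathcal B$ therefore stay in $\{H\le a\le3H,\ 0<h\le H\}$. There $|h'|\le Ch^{1+\beta}$, so $h\ge c(1+s)^{-1/\beta}$ after backward time $s$. The system also preserves the measure $da\,dh/\sigma'(h)$. Consequently, the backward image $\mathcal B_s$ of $\mathcal B$ has Lebesgue measure at least $c(1+s)^{-1-1/\beta}$.

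By (9), $\Sigma(t)/t\to\rho_1>0$, so $\Sigma$ attains its minimum at some time $t_0$. Call $t\ge t_0$ a *record time* if $\Sigma(t)=\max_{[t_0,t]}\Sigma$. Let $t$ be a record time and $s=\Sigma(t)-\Sigma(t_0)$. A neuron in $\mathcal B_s$ at time $t_0$ remains on the orbit segment just described during $[t_0,t]$, and lies in $\mathcal B$ at time $t$.

The sets $\mathcal B_s$ lie in one compact set, $X_{t_0}$ is locally bi-Lipschitz, and the density of $\mu$ is locally bounded below. So for every large record time $t$, the set $X_{t_0}^{-1}(\mathcal B_s)$ lies in a fixed compact set, has $\mu$-measure at least $ct^{-1-1/\beta}$, and is mapped into $\mathcal B$ by $X_t$.

**Step 3: Choice of the time.** The running maximum of $\Sigma$ is Lipschitz, is locally constant away from record times, and is asymptotic to $\rho_1t$. For large $T$, the record times in $[T,2T]$ therefore have measure at least $cT$.

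Let $m_j$ be the measure of the bad times in $[2^j,2^{j+2}]$. Definition 7 gives $\sum_j2^{-j}m_j<\infty$, so $j2^{-j}m_j\to0$ along a subsequence. For $j$ in this subsequence, put
$$T=2^j,\qquad\tau=\frac{3+1/\beta}{2\nu}\log T.$$
By Fubini's theorem, the set of $t\in[T,2T]$ for which $[t,t+\tau]$ is not good has measure at most $\tau m_j/\eta=o(T)$. So some record time $t\in[T,2T]$ begins a good interval of length $\tau$. Step 2 and (19) now give
$$\int|X_{t+\tau}(\xi)-\xi|^2\,d\mu\ge c\,T^{-1-1/\beta}e^{2\nu\tau}=cT^2.$$
Since $t+\tau\le3T$ for large $j$, the proposition follows. ∎
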